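# THE NORMAL CONE INTERSECTION FORMULA FROM A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ and $D$ be closed convex subsets of a real Banach space, with support functions $\sigma_C$ and $\sigma_D$. Burachik and Jeyakumar proved that the normal cones satisfy $N_{C\cap D}(x)=N_C(x)+N_D(x)$ at every $x\in C\cap D$, provided that $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ is weak\* closed. In this note their theorem is derived from one strict separation of a polytope from $C\times D\times\{0\}$. The proof uses no separation in the dual space, no biconjugates and no infimal convolution.

*2020 Mathematics Subject Classification.* Primary 46N10, 90C25.

*Key words and phrases.* Normal cone, closure condition, strict separation, strong conical hull intersection property.

## 1. Introduction

A closure condition may live in the dual space, but nothing has to be separated there in order to use it. The aim of this note is to give a short proof, by one separation in the primal space, of the normal cone intersection theorem of Burachik and Jeyakumar [4].

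For closed convex subsets $C$ and $D$ of a Banach space $X$, the formula in question is

$$N_{C\cap D}(x)=N_C(x)+N_D(x),\qquad \forall x\in C\cap D. \tag{1}$$

It is what allows constraints to be treated one at a time in convex optimization. A continuous convex function $f$ attains its minimum over $C\cap D$ at a feasible point $x$ exactly when $0\in\partial f(x)+N_{C\cap D}(x)$, and (1) splits this condition into a multiplier for each set. The formula can fail even in the plane. It holds under conditions of interior-point type [1] and, in Euclidean spaces, under bounded linear regularity [2].

Theorem 3.1 of [4] obtains (1) from the weaker requirement, compared with the interior-point conditions, that $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ be weak\* closed. The result was later extended to sums of convex functions [3, 5] and to infinite families of sets [9]. The proofs known to us go through the identity

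$$\operatorname{Epi}\sigma_{C\cap D}=\operatorname{cl}(\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D)\qquad (C\cap D\ne\emptyset), \tag{2}$$

or a counterpart for functions, such as the Hiriart-Urruty–Phelps formula [8]. Behind these lie two separation arguments, one in the space and one in its dual, often packaged as the biconjugate or bipolar theorem.

Here we prove the theorem of [4] without (2). A weak\* neighbourhood involves only finitely many vectors, and these determine a polytope. When we separate that polytope from $C\times D\times\{0\}$, the separating functional itself supplies a point of $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ in the neighbourhood.

The individual devices are familiar. Replacing an intersection by a product and a diagonal is classical [11]. So is the normalization of a scalar multiplier in proofs of intersection rules (see [10]). Finite-dimensional sections are a standard tool for weak\* formulas (see [7]). The concluding step of our Theorem 3.1 is that of [4]. The contribution is the proof of Lemma 3.1, which we have not seen elsewhere.

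## 2. Preliminaries

Throughout, $X$ is a real Banach space or, more generally, a real Hausdorff locally convex space. Its continuous dual $X'$ carries the weak\* topology, and $\operatorname{cl}$ denotes closure in $X'\times\mathbb R$. A neighbourhood base at $(v,\beta)\in X'\times\mathbb R$ is given by the sets

$$\{(u,\alpha) : |\alpha-\beta|<\varepsilon,\ \ |u(y)-v(y)|<\varepsilon\ \ \forall y\in F\}, \tag{3}$$

where $\varepsilon>0$ and $F\subset X$ is finite.

A nonempty set $C\subset X$ has the **support function** $\sigma_C(u)=\sup_{c\in C}u(c)$, whose **epigraph** is $\operatorname{Epi}\sigma_C=\{(u,\alpha)\in X'\times\mathbb R:\sigma_C(u)\le\alpha\}$. The **normal cone** at $x\in C$ is $N_C(x)=\{u\in X':u(c-x)\le0\ \ \forall c\in C\}$. Thus, for $x\in C$,

$$\sigma_C(u)\ge u(x),\quad\text{with equality if and only if } u\in N_C(x). \tag{4}$$

The only result we quote is the **strict separation theorem** [12, Theorem 3.4(b)]: *if $A$ and $B$ are disjoint nonempty convex subsets of a real Hausdorff locally convex space, with $A$ closed and $B$ compact, then some continuous linear functional $\ell$ satisfies $\sup_A\ell<\ell(b)$ for all $b\in B$.*

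## 3. The normal cone intersection formula

We first approximate a normal to the intersection, and then apply the closure condition.

**Lemma 3.1.** *Let $C,D\subset X$ be closed and convex, let $x\in C\cap D$ and let $v\in N_{C\cap D}(x)$. Then $(v,v(x))\in\operatorname{cl}(\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D)$.*

*Proof.* Fix $\varepsilon>0$ and a finite set $F\subset X$ containing $x$. Let $Q$ be the convex hull of $F\cup(-F)$, and put

$$A:=C\times D\times\{0\},\qquad B:=\{(x+y,\ x+y,\ \varepsilon-v(y)) : y\in Q\}.$$

Both sets are convex, $A$ is closed and $B$ is compact. They are disjoint, because $x+y\in C\cap D$ forces $v(y)\le 0$. Strict separation gives $u_1,u_2\in X'$ and $t\in\mathbb R$ such that, with $u:=u_1+u_2$,

$$\alpha:=\sigma_C(u_1)+\sigma_D(u_2)<u(x+y)+t(\varepsilon-v(y)),\qquad\forall y\in Q. \tag{5}$$

In particular $(u,\alpha)\in\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$. Since $\alpha\ge u(x)$ by (4), the choice $y=0$ shows that $t>0$. Dividing $(u_1,u_2,t)$ by $t$, we may assume that $t=1$. Then (5), applied to $y$ and to $-y$, reads

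$$\bigl(\alpha-u(x)\bigr)+|u(y)-v(y)|<\varepsilon,\qquad\forall y\in Q.$$

The first term is nonnegative. Hence $|u(y)-v(y)|<\varepsilon$ on $F$, and taking $y=x$ gives $|\alpha-v(x)|<\varepsilon$ by the triangle inequality. So $(u,\alpha)$ lies in the neighbourhood (3) of $(v,v(x))$. $\square$

**Theorem 3.1** (Burachik and Jeyakumar [4]). *Let $C,D\subset X$ be closed and convex, and suppose that $\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$ is weak\* closed. Then $N_{C\cap D}(x)=N_C(x)+N_D(x)$ for every $x\in C\cap D$.*

*Proof.* The inclusion $\supset$ follows by adding the defining inequalities. Let $v\in N_{C\cap D}(x)$. By Lemma 3.1 and the hypothesis, $(v,v(x))\in\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$. Thus $v=v_1+v_2$ with

$$\sigma_C(v_1)+\sigma_D(v_2)\le v_1(x)+v_2(x).$$

By (4), this forces $v_1\in N_C(x)$ and $v_2\in N_D(x)$. $\square$

The next example shows the approximation at work in a case where the closure condition fails.

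**Example 3.1.** In $\mathbb R^2$ let $C=\{(a,b):b\ge a^2\}$ and $D=\{(a,b):b\le0\}$, so that $C\cap D=\{0\}$. Take $v=(1,0)\in N_{C\cap D}(0)$. For $n\ge1$, the functionals $u_1=(1,-n)$ and $u_2=(0,n)$ have sum $v$, and $\sigma_C(u_1)+\sigma_D(u_2)=1/(4n)$. So $(v,0)$ lies in the closure of the sum of the epigraphs, as Lemma 3.1 asserts. It does not lie in the sum itself, since $v\notin N_C(0)+N_D(0)=\{0\}\times\mathbb R$.

## 4. Separation and the earlier proofs

We now compare Section 3 with three routes through (2). Write $K:=\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_D$, and let $\delta_C$ denote the indicator function of $C$.

(i) *The original proof.* Lemma 2.1 of [4] characterizes $C\cap D\neq\emptyset$ by $(0,-1)\notin\operatorname{cl}K$. Lemma 3.1 of [4] then separates a segment from $\operatorname{cl}K$. Both lemmas separate in $X'\times\mathbb R$, and both use $\delta_C^{**}=\delta_C$ and $\delta_D^{**}=\delta_D$ to place the resulting point in $C\cap D$.

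(ii) *Conjugate calculus.* One may quote that $\sigma_{C\cap D}$ is the weak\* lower semicontinuous hull of the infimal convolution of $\sigma_C$ and $\sigma_D$, and pass to epigraphs; see [3] and [6, Section 2]. The quoted formula is (2) in another form. Its usual proof applies the biconjugate theorem to $\delta_C$ and $\delta_D$ on $X$, and again to the convolution on $X'$.

(iii) *Polarity.* By the bipolar theorem, the polar cone of $\operatorname{Epi}\sigma_C$ is the closed cone generated by $C\times\{-1\}$, and likewise for $D$. One computes the intersection of these two cones, taking care of the recession directions at height zero. A second use of the bipolar theorem, now for $K$ in the weak\* topology, gives (2).

Each route separates in the dual space to produce a point of $X$, and relies on a further separation to recognize that this point belongs to $C$ and $D$. Section 3 replaces this round trip by the single inequality (5). It needs neither the convexity of $K$ nor the description of the weak\* continuous functionals on $X'$. There is also no degenerate hyperplane to treat separately, since the strictness of (5) gives $t>0$ at once.

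The same separation recovers the version for arbitrary families, which for normed spaces is found in [9]. Below, a sum over $I$ denotes the set of all sums with finitely many nonzero terms.

**Proposition 4.1.** *Let $(C_i)_{i\in I}$ be a nonempty family of closed convex subsets of $X$, and let $x\in S:=\bigcap_{i\in I}C_i$. If $\sum_{i\in I}\operatorname{Epi}\sigma_{C_i}$ is weak\* closed, then $N_S(x)=\sum_{i\in I}N_{C_i}(x)$.*

*Proof.* Let $v\in N_S(x)$, and take $\varepsilon$ and $Q$ as in the proof of Lemma 3.1. In $X^I\times\mathbb R$, with the product topology, separate $\bigl(\prod_i C_i\bigr)\times\{0\}$ from $\{((x+y)_{i\in I},\,\varepsilon-v(y)):y\in Q\}$. A continuous linear functional on $X^I$ has the form $(z_i)\mapsto\sum_i u_i(z_i)$, with only finitely many $u_i\in X'$ nonzero. This gives (5) with $u=\sum_i u_i$ and $\alpha=\sum_i\sigma_{C_i}(u_i)$. The remaining steps of Lemma 3.1 and Theorem 3.1 apply with finite sums in place of sums of two terms. $\square$

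## 5. Conclusion and further research

For closed convex sets whose support functions have a weak\* closed sum of epigraphs, formula (1) follows from one strict separation and the definition of the weak\* topology. Neither completeness nor a norm plays any part.

We have not revisited the sufficient conditions for the closure hypothesis. In a Banach space it holds when $C\cap D\ne\emptyset$ and the cone generated by $C-D$ is a closed subspace [4, Proposition 3.1], a fact that rests on the Attouch–Brezis theorem [1]. It would be interesting to know whether a suitable choice of the sets in (5) also shortens the proof of that implication.
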